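\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathsf d_{\sf TV}}
\newcommand{\W}{\mathsf W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eb}{\varepsilon_{\sf bias}}

\title{Noisy scores are almost free:\\ $D^{1/2+o(1)}$ queries sample every distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model generates a sample by querying the scores of smoothed versions of the target. In experiments it keeps working when every coordinate of every reply carries noise of constant variance, although this noise is as large as the score. The guarantees we know of under such noise require a number of queries at least linear in the dimension $D$. We prove that $D^{1/2+o(1)}$ queries suffice, at any inverse-polynomial accuracy, for every target with a polynomially bounded second moment. The law of the noise may be unknown and may depend on the query, as long as its coordinates are independent, centered and sub-exponential. This covers stochastic rounding. We also prove that order $\sqrt D/\log D$ queries are necessary under standard Gaussian noise, so the exponent $1/2$ is optimal.
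\end{abstract}

\section{Introduction}

We consider the task of sampling from a distribution $P^*$ on $\R^D$ given access to the scores of its Gaussian smoothings. This is what a denoising diffusion probabilistic model (DDPM) does once it is trained \cite{HJA20}. The cost is the number of score queries.

Arsenyan, Vardanyan and Dalalyan \cite{AVD25} asked what happens when each reply is corrupted by fresh centered noise, for instance because it is compressed before transmission. They observed that unit-variance noise in every coordinate hardly changes the generated images. They also proved a Wasserstein bound in which the effect of the noise vanishes with the step size. For accuracy $\varepsilon$, their bound requires about $\sqrt D/\varepsilon$ queries without noise and about $D/\varepsilon^2$ with it. It holds under conditions of log-concavity type, with a constant that is exponential in the departure from log-concavity.

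Two questions remain. The first is whether the robustness is a property of all targets, including multimodal ones. The second is whether the noise really forces a cost of $D$ in place of $\sqrt D$. Recent results make the second question pressing. With accurate scores, $\widetilde O(\sqrt D)$ queries suffice for every target, but only if the root mean squared error of the score is $\widetilde O(D^{-1/4})$. Errors of constant size already force about $D$ queries \cite{CCC26,WZ26}. The noise in the experiments of \cite{AVD25} has norm $\sqrt D$.

\paragraph{Contributions.} We answer both questions.
\begin{itemize}
\item We construct a sampler that needs $D^{1/2+o(1)}$ noisy queries for every target, in total variation and in Wasserstein distance (Theorem~\ref{th:up} and Corollary~\ref{cor}). The dependence on $1/\varepsilon$ is subpolynomial.
\item We prove a lower bound of order $\sqrt D/\log D$ for all algorithms, when the replies are exact scores plus standard Gaussian noise (Theorem~\ref{th:low}).
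\item We introduce two tools. The first controls the Frobenius norm of the posterior covariance by a scalar that three noisy replies can test. The second is an integrator of arbitrary order in total variation, in which the noise of the oracle becomes part of the Brownian motion.
\end{itemize}

\paragraph{Related work.} Bounds linear in $D$ for general targets are proved in \cite{BBDD24}, and with polylogarithmic dependence on the accuracy in \cite{CCDR26a}. Xun and Price \cite{XP26} proved a $\widetilde\Omega(\sqrt D)$ lower bound for adversarial score errors, which was matched in \cite{CCC26,WZ26}. High-accuracy log-concave sampling from stochastic gradients is studied in \cite{CCDR26b}. Section~\ref{sec:prior} says what we take from these works.

\paragraph{Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. The Frobenius norm is $\|\cdot\|_F$. We write $\TV$ and $\W_2$ for the total variation and Wasserstein-2 distances, and $\nabla v$ for the Jacobian of a vector field $v$.

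\section{Problem statement and conditions}

\subsection{Randomized score estimators}

Let $X\sim P^*$ and $\xi\sim\N(0,I)$ be independent. Let $P_t^*$ be the law of $\alpha_tX+\beta_t\xi$, where $\alpha_t=e^{-t}$ and $\beta_t^2=1-\alpha_t^2$, and let $s(t,\cdot)$ be its score. A sampler chooses queries $(t,x)$ adaptively and receives random vectors $\widetilde s(t,x)$. Given the query, the reply is independent of the past. The sampler has no other access to $P^*$.

\subsection{Conditions on the target and on the estimated score}

\begin{assumption}\label{as:1}
We have $\E\|X\|^2\le R^2$ for a known $R\ge1$.
\end{assumption}

\begin{assumption}\label{as:2}
For every $(t,x)$, the vector $\zeta=\beta_t(\widetilde s(t,x)-\E\widetilde s(t,x))$ has independent coordinates with $\E e^{|\zeta_i|/\sigma}\le2$, for a known $\sigma$. Moreover, $\beta_t\|\E\widetilde s(t,x)-s(t,x)\|\le\eb$.
\end{assumption}

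The factor $\beta_t\le1$ lets the noise grow as $t\to0$, as the score itself may. The law of $\zeta$ is unknown and may depend arbitrarily on $(t,x)$.

\medskip\noindent\textbf{Example 1 (Additive noise).} Independent Gaussian, uniform or Laplace variables of constant variance are added to the coordinates of the score. Then $\sigma=O(1)$.

\medskip\noindent\textbf{Example 2 (Stochastic rounding).} Each coordinate of $\beta_ts(t,x)$ is rounded to one of the two nearest integers, independently and without bias. Then $\sigma=2$ is admissible.

\section{Sampling with noisy scores: preliminary considerations}

\subsection{A reverse process with little diffusion}

Change time by $e^u=\alpha_t/\beta_t$. Put $Y=e^uX$ and let $q_u$ be the density of $Y+\xi$. At a point $(u,z)$, let $\mu$ be the conditional law of $X$ given $Y+\xi=z$. Under $\mu$ we have $\xi=z-Y$, and we write
\[
M=\E_\mu Y,\qquad U=Y-M,\qquad A=\E_\mu UU^{\mathsf T},\qquad S=M-z .
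\]
Tweedie's formulas give $S=\nabla\log q_u(z)=\beta_ts(t,\beta_tz)$ and $\nabla M=A$. For every $\theta\ge0$, the equation
\begin{equation}\label{sde}
dZ_u=(M+\theta S)(u,Z_u)\,du+\sqrt{2\theta}\,dB_u
\end{equation}
preserves the marginals $q_u$. The case $\theta=1$ underlies the DDPM, and $\theta=0$ is the probability flow. As in \cite{CCC26,WZ26}, we take $\theta=D^{-1/2}$ and aim for steps of length about $1/(\sqrt D+\|A\|_F)$. The identity $\frac{d}{du}\E\tr A=2\E\tr A-2\E\|A\|_F^2$ (see \cite{BBDD24}) and the bound $\E\tr A\le D$ give, on a time interval of length $T$,
\begin{equation}\label{budget}
\int\E\|A\|_F\,du\le(T+1)\sqrt D .
\end{equation}

\subsection{Challenges caused by the noise}

A scalar rejection step makes the noise Gaussian (Lemma~\ref{l:gauss}). We may thus assume that a \emph{call} returns $\widetilde M=M+\zeta$ with $\zeta\sim\N(0,I)$. Two difficulties remain.

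The first is to choose the step. When $\|A\|_F=\sqrt D$, a random displacement of unit length changes $M$ by a vector of norm about one, which is lost in noise of norm $\sqrt D$. We monitor a different quantity:
\[
\psi(\tau)=\log\E_\mu e^{\tau\ip US},\qquad \Gamma=\min_{0<\tau\le D^{-1/2}}\frac{\psi(\tau)+\ell}{\tau},\qquad \ell=\lceil\log^2D\rceil .
\]
Roughly, $\Gamma$ is the largest rate at which a non-negligible part of the posterior gains weight. Lemma~\ref{l:mon} shows, up to logarithms, that $\Gamma\le\sqrt D+\|A\|_F$. It also gives a converse: if $\int\Gamma\le1$ over a period of length $T$, then $\|A\|_F\le1/T$ at its end. To test $\Gamma$ at scale $\tau$, we make three independent calls at time $u$ and compute
\begin{equation}\label{test}
\widetilde S=\widetilde M_1(z)-z,\qquad \Theta=\tau\ip{\widetilde M_2(z+\tau\widetilde S)-\widetilde M_3(z)}{\widetilde S}.
\end{equation}
The test \emph{passes} if $\Theta\le4\ell$.

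The second difficulty is to make the step accurately. Rejection corrections use inner products between replies and Brownian increments, and these are also lost in the noise. Our transition kernel $\widehat{\mathsf K}$, defined in Appendix~\ref{app:step}, uses only linear combinations of replies and Gaussian vectors. Its coefficients are chosen so that the output, oracle noise included, has the law of the transition of \eqref{sde} to any prescribed order.

\subsection{The sampler}

Fix $\gamma\in(0,1/2]$ and put $\varrho=D^{-\gamma/7}$ and $L_0=\varrho^{-3}\sqrt D$. The times $u_{\rm in},u_{\rm out}$ and the polynomially small number $u_*$ are specified in Appendix~\ref{app:main}.

\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1.} Start an \emph{epoch} at time $u_{\rm in}$ with $Z\sim\N(0,I)$ and $L=L_0$. Repeat:
\begin{enumerate}
\item Let $u_0$ be the current time and $H=1/(\ell^2L)$. The next \emph{block} is $[u_0,u_0+H]$. Draw $\ell^5$ independent uniform test times in it.
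\item Divide the block at the test times, at $u_{\rm out}$, and at the points $u_0+u_*((1+\varrho^3)^j-1)$, $j\ge1$, whenever these lie in it.
\item Move $Z$ across this mesh using $\widehat{\mathsf K}$. At each test time run \eqref{test} with $\tau=\ell^4/L$. On reaching $u_{\rm out}$, return $\beta_\delta Z$.
\item If a test failed, replace $L$ by $32L$ and start a new epoch. Otherwise, if the epoch now has $\ell^4$ blocks, replace $L$ by $\max(L/2,L_0)$ and start a new epoch. If $L>D^2$, return $0$.
\end{enumerate}
\end{minipage}}\end{center}

\section{Main results: the query complexity under noise}

\subsection{Upper bound for arbitrary targets}

\begin{theorem}\label{th:up}
For every $\gamma\in(0,1/2]$ there is a constant $C_\gamma$ with the following property. Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $\varepsilon,\delta\in(0,1)$, and put
\[
K=C_\gamma\Big\{D^{1/2+\gamma}+\Big(\frac R{\varepsilon\delta}\Big)^{\gamma}\Big\}.
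\]
If $\eb=0$, Algorithm 1, run after appending zero coordinates if needed, makes at most $(1+\sigma^2)K$ queries in expectation, and the law $\widehat P$ of its output satisfies
\[
\TV(\widehat P,P^*_\delta)\le\varepsilon .
\]
A nonzero bias changes the joint law of the output and the number of queries by at most $\varepsilon+\sqrt K\,\eb$ in total variation.
\end{theorem}

\begin{corollary}\label{cor}
If $\E\|X\|^4\le R^4$ and Assumption~\ref{as:2} holds with $\eb=0$, then $\W_2(\widehat P,P^*)\le\varepsilon$ can be achieved with $C_\gamma(1+\sigma^2)\{D^{1/2+\gamma}+(R/\varepsilon)^\gamma\}$ queries in expectation.
\end{corollary}

\subsection{Lower bound}

\begin{theorem}\label{th:low}
Let $\widetilde s=s+\sigma\zeta$ with $\zeta\sim\N(0,I)$. There is a universal $c>0$ such that the following holds for large $D$. If a sampler makes at most $c\min(\sigma\sqrt D/\log D,\,D)$ queries in expectation on every target supported in $[-1,1]^D$, then $\W_2(\widehat P,P^*)\ge\sqrt D/25$ for one of these targets.
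\end{theorem}

\begin{remark}[Optimality]
For constant $\sigma$ and targets in the cube, the minimax number of queries is $D^{1/2+o(1)}$. This holds at every Wasserstein accuracy between an inverse polynomial in $D$ and $\sqrt D/26$. For large $\sigma$, a gap between $\sigma$ and $\sigma^2$ remains.
\end{remark}

\begin{remark}[Bias and variance]
With $D^{1/2+o(1)}$ queries, the sampler tolerates noise of norm $D^{1/2}$ and bias of norm $D^{-1/4-o(1)}$. The second figure is the accuracy required in \cite{CCC26,WZ26}, although they measure it in $L^2(P_t^*)$ and we measure it uniformly, as in \cite{AVD25}. On the targets covered by \cite{AVD25}, the bound proved there depends better on the bias than ours.
\end{remark}

\begin{remark}[Conditions]
A bound on the total variance alone is not enough. Take the uniform law on $[-1,1]^D$ and its tilt by $e^{x_1}$. Their scores differ only in the first coordinate, and by at most $2$. Add $\N(0,D)$ noise to this coordinate. Each query then contributes at most $2/D$ to the Kullback--Leibler divergence, so small constant accuracy needs order $D$ queries.
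\end{remark}

\section{Relation to prior work: extended discussion}\label{sec:prior}

Earlier approaches to a noisy score can be sorted into three groups.

The first treats \textbf{noise as estimation error}. The samplers of \cite{CCC26,WZ26} use $\widetilde O(\sqrt D+\theta D)$ evaluations and need a squared error of order $\theta$. Reaching this by averaging costs at least order $D^2$ noisy queries in total. Our sampler nevertheless rests on their framework. The choice $\theta=D^{-1/2}$, steps adapted to $\|A\|_F$, the budget \eqref{budget} and polynomial prediction of the flow are theirs. So is the fact that the covariance at the start of a step controls the regularity of the flow during it, which we prove in the form we need (Lemmas~\ref{l:mon}(a,b) and~\ref{l:smooth}). Our lower bound uses the random codebooks of \cite{XP26}, with all sizes present at once as in \cite{CCC26,WZ26}. There the codewords are hidden by a biased estimator, and here by unbiased noise.

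The second group uses \textbf{rejection sampling with unbiased estimates} \cite{CCDR26b}. It gives high accuracy at a cost linear in the total variance, which is $D$ in our setting. We use it only one coordinate at a time.

The third group \textbf{absorbs the noise into the Brownian increments} \cite{MW18,DNR23}, correcting its covariance to low order. We carry this idea to all orders. The bookkeeping by graphs is close to the exotic aromatic series of \cite{LV20}, and cancelling errors order by order is the principle of modified equations \cite{ACVZ12}. To our knowledge, the new ingredients are Lemma~\ref{l:mon}(c) with the test \eqref{test}, and the solvability of the order conditions when every evaluation is noisy (Lemma~\ref{l:order}).

\section{Conclusion}

Independent light-tailed noise of constant variance does not change the exponent of the query complexity of score-based sampling, whatever the target. The result is a statement about complexity. The sampler is not the DDPM, and $C_\gamma$ is not explicit. We leave open the removal of the factor $D^{o(1)}$, the sharp dependence on $\sigma$, and noise with heavy tails or dependent coordinates.

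\appendix

\section{Proofs of the main results}\label{app:main}

\subsection{Conventions and main lemmas}

Fix $a=\max(4,1/\gamma)$. We may increase $D$ by appending zero coordinates to $X$, since their scores are known. It therefore suffices to prove Theorem~\ref{th:up} with $K=D^{1/2+\gamma}$, when $D$ is large in terms of $\gamma$ and $R,1/\varepsilon,1/\delta\le D^a$. Put $e^{u_{\rm in}}=D^{-2a-1}$ and $e^{u_{\rm out}}=\alpha_\delta/\beta_\delta$. All times lie in $[u_{\rm in},u_{\rm out}+1]$, an interval of length $O(\log D)$.

In all the lemmas we assume $\|X\|\le D^{2a+3}$. This restriction is removed at the end of the proof. Differentiating posterior expectations then gives a constant $C_0=C_0(a)\ge3$ such that, along the probability flow and wherever $\|S\|\le D$,
\begin{equation}\label{crude}
\|Y\|\le D^{C_0},\qquad |\partial_u^j\log(d\mu/dP^*)|\le C_jD^{C_0j}\quad(j\ge1).
\end{equation}
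We set $u_*=D^{-C_0}$.

Constants $c,C,C_j$ may depend on $\gamma$ and on fixed orders of expansion, but not on $D$ or $P^*$. A quantity is \emph{negligible} if it is at most $Ce^{-c\ell}$. It remains so after multiplication by a power of $D$. An event holds \emph{w.h.p.} if its complement has negligible probability.

The functions $\log(d\mu/dP^*)$, $M$, $A$ and $\psi$ have Lipschitz constants $D^{O(1)}$ on the region $\|z\|\le D^{O(1)}$. Our paths are w.h.p.\ $\frac13$-H\"older with constant $D^{O(1)}$. A union bound over a grid of mesh $e^{-c'\ell}$, with $c'$ small, thus makes each of our fixed-time estimates uniform in the times and in $\tau$. We use this without further comment.

\begin{lemma}\label{l:gauss}
From $\lceil1+\sigma^2\rceil\ell^5$ replies at $(t,x)$, one can generate a vector whose law is at negligible total variation distance from $\N(\beta_t\E\widetilde s(t,x),I)$.
\end{lemma}

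Call $(u,z)$ \emph{typical} if $\E_\mu\exp(|\|\xi\|^2-D|/\sqrt D)\le e^{\ell/10}$. At a typical point,
\begin{equation}\label{typ}
\|S\|^2+\tr A=\E_\mu\|\xi\|^2\in[D-\ell\sqrt D/10,\;D+\ell\sqrt D/10].
\end{equation}
Moreover, $|\|\xi\|^2-\E_\mu\|\xi\|^2|\le\ell\sqrt D$ outside a set of negligible $\mu$-mass, and $\E_\mu e^{C(\|\xi\|^2+\|U\|^2)/D}=O(1)$ for each constant $C$. At every point, $\Gamma\ge\ell\sqrt D$ and $\mu(\ip US>\Gamma)\le e^{-\ell}$. A subscript $u$ denotes evaluation at $(u,Z_u)$.

\begin{lemma}\label{l:mon}
Let $Z$ solve \eqref{sde} with $Z_u\sim q_u$ and $\theta\in\{0,D^{-1/2}\}$. The following hold w.h.p., for all $u\le u'$.
\begin{itemize}
\item[(a)] The point $(u,Z_u)$ is typical, and $\psi_u(\tau)\le2\ell+\tau^2\|A_u\|_F^2$ for $0\le\tau\le D^{-1/2}$. Hence $\Gamma_u\le4\ell(\sqrt D+\|A_u\|_F)$.
\item[(b)] If $\int_u^{u'}\Gamma\le1$, then $\mu_{u'}\le15\mu_u$ up to a measure of negligible mass, and $\|A_{u'}\|_F\le16\|A_u\|_F+1$.
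\item[(c)] If $\int_u^{u'}\Gamma\le1$, then $(u'-u)\|A_{u'}\|_F\le C\ell$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:test}
Run \eqref{test} with $4\tau\le D^{-1/2}$ at a point satisfying Lemma~\ref{l:mon}(a). W.h.p., a pass implies $\Gamma\le8\ell/\tau$ and a failure implies $\|A\|_F\ge1/\tau$.
\end{lemma}

Let $\mathsf K_{u,h}$ be the transition kernel of \eqref{sde} from $u$ to $u+h$, with $\theta=D^{-1/2}$.

\begin{lemma}\label{l:step}
For every $p$ there is a kernel $\widehat{\mathsf K}_{u,h}$, using $O(\log D)$ calls, with the following property. Fix $u_0$, $L\in[L_0,D^2]$ and $[u,u+h]\subset[u_0,u_0+H]$, where $H=1/(\ell^2L)$ and $h\le\varrho^3(u-u_0+u_*)$. Then
\[
\E\Big[\mathbf 1\{\|A_{u_0}\|_F\le17L\}\,\TV\big(\widehat{\mathsf K}_{u,h}(Z_u,\cdot),\mathsf K_{u,h}(Z_u,\cdot)\big)\Big]\le CD^{-p}.
\]
On the same event, w.h.p.\ each query $(u',z)$ satisfies $\|z-e^{u'-u}Z_u\|\le3$.
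\end{lemma}

\subsection{Proof of Theorem~\ref{th:up}: upper bound}

Assume first that $\eb=0$ and that the calls are exactly Gaussian. In the \emph{ideal run} of Algorithm 1, the states are read from an exact solution of \eqref{sde} started from $q_{u_{\rm in}}$. There are at most $D^3$ possible pairs $(u_0,L)$. Attach to each pair its own test times and test noises, independent of the path. By a union bound, w.h.p.\ Lemmas~\ref{l:mon} and~\ref{l:test} apply to all of them. Moreover, a set filling a fraction $\ell^{-4}$ of a block is missed by all its test times with probability at most $e^{-\ell}$. So w.h.p., in every block whose tests all pass, $\Gamma\le8L/\ell^3$ outside a fraction $\ell^{-4}$ of the block.

\paragraph{The level bounds the covariance.} We claim that $\|A\|_F\le L$ at the start of each epoch. For the first epoch this fails with probability at most $\E\tr A\le D^{-2a-2}$.

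Suppose it holds at the start of some epoch. As long as the integral of $\Gamma$ from that time is at most one, Lemma~\ref{l:mon}(a,b) gives $\|A\|_F\le17L$ and $\Gamma\le72\ell L$. Any block then adds at most $72/\ell$ to the integral, and a block whose tests pass adds at most $80/\ell^5$. Only the last block of an epoch can contain a failure. The integral therefore stays below $152/\ell<1$, and $\|A\|_F\le17L$ throughout the epoch. This proves the claim after a failure. An epoch without failure has length $\ell^2/L$, and Lemma~\ref{l:mon}(c) gives $\|A\|_F\le CL/\ell\le L/2$ at its end.

\paragraph{The number of calls.} A failure at level $L$ implies $\|A\|_F\ge L/\ell^4$ at the test time. Since $\|A\|_F\le2D$ by \eqref{typ}, the level never exceeds $D^2$. The integral of $\Gamma$ over two consecutive blocks is at most $144/\ell$. By Lemma~\ref{l:mon}(b), we have $\|A\|_F\ge L/(17\ell^4)$ throughout the preceding block, whose length is at least $1/(2\ell^2L)$. The number $n_f$ of blocks with a failure thus satisfies
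\[
n_f\le1+34\ell^6\int\|A_u\|_F\,du .
\]
Each such block raises $\log_2L$ by five. Every other complete epoch either lowers it by one or lasts $\ell^2/L_0$. So there are at most $6n_f+CL_0$ epochs. An epoch has at most $\ell^4$ blocks, a block has $O(\varrho^{-3}\log D)$ steps, and a step makes $O(\log D)$ calls. By \eqref{budget}, the expected number of calls on the good event is at most $\varrho^{-6}\sqrt D\,\ell^C$. Every run makes at most $D^4$ calls.

\paragraph{The actual run.} We have $\TV(q_{u_{\rm in}},\N(0,I))\le e^{u_{\rm in}}R\le D^{-a-1}$. Couple the actual and ideal runs step by step. Sum Lemma~\ref{l:step}, with $p=a+5$, over all pairs $(u_0,L)$ and all steps of their meshes. The runs then agree except with probability $O(D^{-a-1})$. On the good event the ideal run returns $\beta_\delta Z_{u_{\rm out}}$, and this vector has law $P^*_\delta$. Since $a\ge4$, the exceptional event adds $O(1)$ to the expected cost. Lemma~\ref{l:gauss} multiplies the cost by $\lceil1+\sigma^2\rceil\ell^5$ and adds a negligible error. As $\varrho^{-6}=D^{6\gamma/7}$, the first claim follows for bounded $X$.

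\paragraph{Unbounded targets.} Let $P'$ be $P^*$ conditioned on $\|X\|\le D^{2a+3}$. It satisfies Assumption~\ref{as:1}, and $\TV(P',P^*)\le D^{-2a-6}$. Equation \eqref{sde} can be written
\begin{equation}\label{ve}
d(e^{-u}Z_u)=e^{-u}\big((1+\theta)S_u\,du+\sqrt{2\theta}\,dB_u\big).
\end{equation}
By \eqref{typ}, \eqref{ve} and the last claim of Lemma~\ref{l:step}, all queries of the run on $P'$ satisfy $e^{-u}\|z\|\le D^{2a+2}$, except with probability $O(D^{-a-1})$. At such a query, the likelihood of any $X$ with $\|X\|>D^{2a+3}$ is at most $e^{-D}$ times that of any $X$ with $\|X\|\le2R$. The latter set has mass at least $3/4$. So the posterior means under $P^*$ and $P'$ differ negligibly, and the Gaussian replies in the two runs can be coupled.

\paragraph{Bias.} A bias changes each call by at most $\eb^2/2$ in Kullback--Leibler divergence. The chain rule along the unbiased run bounds the total by $K\eb^2/2$. Pinsker's inequality concludes the proof. \qed

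\begin{proof}[Proof of Corollary~\ref{cor}]
Project the output on the ball of radius $r=3R^2/\varepsilon$. Projecting $P^*$ moves it by at most $R^2/r$ in $\W_2$. Projection is a contraction, and $\W_2(P^*,P^*_\delta)\le R\delta+\sqrt{2\delta D}$. On the ball, $\W_2\le2r\sqrt{\TV}$. Apply Theorem~\ref{th:up} with a smaller $\gamma$, taking $\delta$ and the accuracy polynomially small in $RD/\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:low}: lower bound}

Let $Q$ be uniform on $[-1,1]^D$. For $j=1,\dots,D$, let $Q_j$ be the empirical law of $2^j$ independent \emph{words} drawn from $Q$. Put $P=\frac12Q+\frac1{2D}\sum_jQ_j$.

Fix a query $(u,z)$. Let $\mu$ and $U$ refer to the prior $Q$, and put $\Lambda=d\mu/dQ$. Under $\mu$, the coordinates of $Y$ are independent truncated unit Gaussians, so $\E_\mu UU^{\mathsf T}\preceq I$. Also $\operatorname{Var}_\mu\log\Lambda\le D$, as for every log-concave density \cite{FMW16}. Give a word $x$ of $Q_j$ the weight $w_x=\Lambda(x)/(D2^j)$. Then
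\[
M_P-M_Q=\frac{\sum_xw_xU(x)}{1+\sum_xw_x}.
\]
We split the words by weight and take expectations over them.
\begin{itemize}
\item The expected number of weights above $1$ is $\sum_j2^jQ(\Lambda>D2^j)\le2/D$.
\item The weights in $(1/D,1]$ contribute at most $D^{-1}(1+\log_2D)\,\E_\mu\|U\|$ to $\E\sum_xw_x\|U(x)\|$.
\item The weights in $[0,1/D]$ give a sum of total variance at most $2D^{-2}\E_\mu\|U\|^2\le2/D$. Its mean is $D^{-1}\E_\mu[Un]$, where $n=\#\{j\le D:2^j\ge\Lambda\}$. The variable $n$ is within one of a $1$-Lipschitz function of $\log_2\Lambda$. So the mean has norm at most $D^{-1}(\operatorname{Var}_\mu n)^{1/2}\le C/\sqrt D$.
\end{itemize}
The weights at most one thus contribute a vector of expected norm at most $C\log D/\sqrt D$.

The scores differ by $\sqrt{1+e^{2u}}\,(M_P-M_Q)$, so we need a better bound for large $u$. A density $f$ on $\R$ with variance at most $e^{-2u}$ has $\int\sqrt f\le Ce^{-u/2}$, by Cauchy--Schwarz. Hence $\mu(\Lambda\le4^D)\le2^D\E_Q\sqrt\Lambda\le(Ce^{-u/2})^D$. If $u$ exceeds a large constant, the same contribution is therefore at most $\E_\mu[\|U\|\mathbf 1_{\Lambda\le4^D}]\le e^{-u}/\sqrt D$.

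At every fixed query, the expected total variation distance between the replies under $P$ and $Q$ is consequently at most $2/D+C\log D/(\sigma\sqrt D)$. The run on $Q$ is independent of the words. For $c$ small, the run on $P$ can be coupled to agree with it with probability at least $3/4$.

A ball of radius $\sqrt D/5$ has $Q$-mass at most $(\sqrt{2\pi e}/10)^D\le0.42^D$, and there are fewer than $2^{D+1}$ words. So for some choice of the words, the output on $P$ is at distance at least $\sqrt D/5$ from all of them with probability at least $3/4-o(1)$. Since $P$ gives them mass $1/2$, we get $\W_2\ge(1/4-o(1))\sqrt D/5$. \qed

\section{Proofs of the lemmas on the oracle and the step size}

\subsection{Proof of Lemma~\ref{l:gauss}: making the noise Gaussian}

We apply the rejection sampler of \cite{CCDR26a,CCDR26b} to each coordinate of the same replies, with independent auxiliary randomness. The outputs are then independent.

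Let $\bar x$ be the mean of one coordinate of $\beta_t\widetilde s$. Form $\ell^2$ batches of equal size, with averages $x_0,x_1,\dots$. By Bernstein's inequality, $|x_i-\bar x|\le1/\ell$ w.h.p. Propose $y\sim\N(x_0,1)$ and draw $J\sim\mathrm{Poisson}(2)$. Accept with probability $\prod_{j\le J}(1+W_j)/2$, where each $W_j$ is $(y-x_0)(x_i-x_0)$ for a fresh batch $i$, clipped to $[-1,1]$.

Given $x_0$ and $y$, the acceptance probability is $e^{\E W_1-1}\in[e^{-2},1]$. If $|x_0-\bar x|\le1/\ell$ and $|y-x_0|\le\ell/2$, then $\E W_1=(y-x_0)(\bar x-x_0)$ up to a negligible error. So the first accepted proposal has law $\N(\bar x,1)$ up to a negligible error. W.h.p.\ it occurs before the batches run out. \qed

\subsection{Proof of Lemma~\ref{l:mon}: the growth rate and the covariance control each other}

Under the joint law $\xi$ is standard Gaussian, so Markov's inequality gives typicality. With \eqref{ve}, it follows that w.h.p.
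\begin{equation}\label{short}
\|Z_{u'}-e^{u'-u}Z_u\|\le1\quad\text{whenever }0\le u'-u\le1/(\ell\sqrt D).
\end{equation}
In (b) and (c) we may assume this restriction on $u'-u$, because $\Gamma\ge\ell\sqrt D$.

Let $z\mapsto z+v(z)$ be an injective $C^1$ map, independent of $Z_u$. By a change of variables, $|\det(I+\nabla v)|\,q_u(Z_u+v)/q_u(Z_u)$ has expectation at most one. Hence, w.h.p.\ at $(u,Z_u)$,
\begin{equation}\label{cv}
\log|\det(I+\nabla v)|+\ip Sv-\tfrac12\|v\|^2+\log\E_\mu e^{\ip Uv}\le\ell .
\end{equation}

\paragraph{Part (a).} Take $v=\tau S$. The map $(1-\tau)z+\tau M$ is strictly monotone, hence injective. Since $A\succeq0$,
\[
\log\det(I+\tau(A-I))\ge\tau(\tr A-D)-\tau^2(\|A\|_F^2+D).
\]
Inserting this and \eqref{typ} in \eqref{cv} gives the bound on $\psi$. For $\Gamma$, take $\tau=1/(\sqrt D+\|A\|_F)$.

\paragraph{Part (b).} For $s\ge u$ put $\Lambda_s=d\mu_s/d\mu_u$. It\^o's formula gives
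\begin{equation}\label{ito}
d\Lambda_s=\Lambda_s\big(g_s\,ds+\sqrt{2\theta}\ip{U_s}{dB_s}\big),\qquad g=(1-\theta)\big(\ip US-\|\xi\|^2+\E_\mu\|\xi\|^2\big).
\end{equation}
At a typical point, $\E_\mu(g-2\Gamma)_+$ is negligible. Write $\Lambda_s=\mathcal E_se^{\int_u^sg}$, where $\mathcal E$ is the stochastic exponential of the martingale term, and set
\[
V_s=e^{-2\int_u^s\Gamma}\big(\Lambda_s-\mathcal E_se^{\int_u^s\min(g,2\Gamma)}\big)\ge0 .
\]
The drift of $V$ is at most $(g-2\Gamma)_+\Lambda$, so $\E\int V_{u'}\,d\mu_u$ is negligible. If $\int_u^{u'}\Gamma\le1$, then
\[
\Lambda_{u'}\le e^2\big(2+(\mathcal E_{u'}-2)_++V_{u'}\big).
\]
It remains to show that $\int(\mathcal E_{u'}-2)_+\,d\mu_u$ is w.h.p.\ negligible. The values of $X$ with $\|\xi_u\|>2\sqrt D$ contribute negligibly, because $\mathcal E$ has mean at most one. For the other values, stop when typicality or \eqref{short} first fails. Until then $\|U_s\|\le C\sqrt D$, so the martingale term has quadratic variation at most $C\theta D(u'-u)\le C/\ell$. The exponential martingale inequality shows that the stopped $(\mathcal E_{u'}-2)_+$ has negligible mean.

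This proves the domination. Integrating $U_uU_u^{\mathsf T}$ against it gives $A_{u'}\preceq16A_u$ up to a negligible multiple of $I$.

\paragraph{Part (c).} Put $T=u'-u$. By time reversal \cite{HP86}, $r\mapsto Z_{u'-r}$ has drift $-(M-\theta S)$ and noise $\sqrt{2\theta}\,d\check B$, where $\check B$ is a Brownian motion independent of $Z_{u'}$. Fix $\check B$ and let $\Psi_r$ be the flow of this equation. The matrix $E_r=I-\nabla\Psi_r$ solves
\[
\dot E=N(I-E),\qquad E_0=0,\qquad N=(1-\theta)A+\theta I\succeq0 .
\]
In particular, $\Psi_r$ is $1$-Lipschitz. Differentiating $\tr E+\frac12\|E\|_F^2$ gives
\[
\mathcal D:=\tfrac12\|E_T\|_F^2+\int_0^T\tr(E^{\mathsf T}NE)=\int_0^T\tr N-\tr E_T .
\]
We apply \eqref{cv} at time $u'$ to $v(z)=(e^T\Psi_T(z)-z)/8$, which is $\frac12$-Lipschitz. For $\|J\|\le\frac12$ we have $\log\det(I+J)\ge\tr J-\|J\|_F^2$. Since $T^2D\le1$ and $0\le\tr E_T\le2TD$, this yields
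\[
\log\det(I+\nabla v)\ge\frac{TD-\tr E_T}8-\frac{\|E_T\|_F^2}{32}-C\ge\frac{1-\theta}8\int_u^{u'}(D-\tr A_s)\,ds+\frac{\mathcal D}{16}-C .
\]
Next,
\[
8v(Z_{u'})=-(1-\theta)\int_0^Te^rS_{u'-r}\,dr+\sqrt{2\theta}\int_0^Te^r\,d\check B_r .
\]
Given $Z_{u'}$, the inner product of the last term with $S_{u'}$ is Gaussian with variance at most $C/\ell$. Also $\|v\|\le1$ w.h.p., and the last term on the left of \eqref{cv} is nonnegative. Replacing $D-\tr A_s$ by $\|S_s\|^2$ using \eqref{typ}, we obtain
\[
\mathcal D\le C\ell+C\int_u^{u'}\ip{S_{u'}-S_s}{S_s}_+\,ds .
\]
By \eqref{short}, $S_{u'}$ is within distance one of $e^{u'-s}(S_s+\E_{\mu_{u'}}U_s)$. By (b), $\ip{U_s}{S_s}\le\Gamma_s$ outside negligible $\mu_{u'}$-mass. So the integrand is at most $C\Gamma_s$, and $\mathcal D\le C\ell$.

Finally, $\bar N:=\int_0^TN=E_T+\int_0^TNE$. For any matrix $J$, Cauchy--Schwarz gives $\int\tr(J^{\mathsf T}NE)\le(\tr J^{\mathsf T}\bar NJ)^{1/2}\mathcal D^{1/2}$. Hence
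\[
\|\bar N\|_F\le\sqrt{2\mathcal D}+\sqrt{\mathcal D\|\bar N\|_F},
\]
and so $\|\bar N\|_F\le C\ell$. By (b), $TA_{u'}\preceq C\bar N$ up to a negligible multiple of $I$. \qed

\subsection{Proof of Lemma~\ref{l:test}: reading the growth rate through the noise}

Write $\widetilde S=S+\zeta$, and define $\widetilde\psi$ as $\psi$ with $\widetilde S$ in place of $S$. W.h.p.\ $\tau\|\widetilde S\|\le1$, and hence $|\Theta-\tau\widetilde\psi'(\tau)|\le\ell$. By convexity, $\widetilde\psi(\tau)\le\tau\widetilde\psi'(\tau)\le\widetilde\psi(2\tau)$.

For $|r|\le4\tau$, the variable $\E_\mu e^{r\ip U\zeta}$ has bounded mean, so it is w.h.p.\ at most $e^\ell$. Cauchy--Schwarz then gives
\[
2\psi(\tau/2)\le\widetilde\psi(\tau)+\ell,\qquad 2\widetilde\psi(2\tau)\le\psi(4\tau)+\ell .
\]
A pass yields $\psi(\tau/2)\le3\ell$, so $\Gamma\le8\ell/\tau$. A failure yields $\psi(4\tau)>5\ell$, so $16\tau^2\|A\|_F^2>3\ell$. \qed

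\section{Proof of Lemma~\ref{l:step}: one step of arbitrary order}\label{app:step}

Shift time so that $u_0=0$, and work on the event $\|A_0\|_F\le17L$. Let $\bar z_u$ be the probability flow started from $Z_0$. A bar denotes evaluation along it. Lemma~\ref{l:mon}(a,b) with $\theta=0$ and a continuity argument show that w.h.p., on $[0,H]$, the curve $\bar z$ is typical, $\|\bar A_u\|_F\le CL$ and $\bar\Gamma_u\le C\ell L$. We fix such a $Z_0$.

\subsection{Smoothness of the posterior in time}

\begin{lemma}\label{l:smooth}
For each $j\ge1$ and $u\in[0,H]$, the signed measure $\partial_u^j\bar\mu_u$ has total variation at most $\ell^{C_j}(u+u_*)^{-j}$.
\end{lemma}

\begin{proof}
For $u\le u_*$ this follows from \eqref{crude}. Let $\Lambda_u=d\bar\mu_u/d\mu_0$ and $\Delta=\int_0^H(\bar g-2\bar\Gamma)_+\Lambda$. By \eqref{ito},
\[
\Lambda_{u'}\le2(\Lambda_u+\Delta)\quad(u\le u'),\qquad \E_{\mu_0}\Delta\le e^{-2c\ell}
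\]
for some $c>0$. The complement of $\mathcal X=\{\Delta\le e^{-c\ell}\}$ has negligible mass under every $\bar\mu_u$. By \eqref{crude}, it contributes negligibly to all derivatives below. On $\mathcal X$ we have $\Lambda\le4$. Moreover, $\Lambda\le4e^{-c\ell}$ after the first time $\upsilon(X)$ at which $\Lambda=e^{-c\ell}$.

Put $d_u=\E_{\bar\mu_u}U_0$. We will use
\begin{equation}\label{gram}
\|\E_{\mu_0}[U_0\phi]\|\le C\sqrt L\,\|\phi\|_{L^2(\mu_0)},\qquad \|\ip{U_0}v\|_{L^2(\mu_0)}\le C\sqrt L\,\|v\| .
\end{equation}
In particular, $\|d_u\|\le C\sqrt L$. Integrating $\dot{\bar z}=e^u(M_0+d_u)$ gives $\Lambda_u=e^{f_u}/\mathcal Z_u$, where $\mathcal Z_u=\E_{\mu_0}e^{f_u}$ and $f=f^{[1]}+f^{[2]}$ with
\begin{align*}
f^{[1]}_u&=(e^{2u}-e^u)\ip{U_0}{S_0},\\
f^{[2]}_u&=\Big\langle U_0,\int_0^ue^{u+s}d_s\,ds\Big\rangle-\tfrac12(e^{2u}-1)\big(\|\xi_0\|^2-\E_{\mu_0}\|\xi_0\|^2\big).
\end{align*}
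By Jensen's inequality, $0\le\log\mathcal Z_u\le\E_{\bar\mu_u}f_u\le CH(\Gamma_0+L)\le1$. Thus $-C\ell\le f_u\le3$ on $\mathcal X$ for $u\le\upsilon(X)$.

For a function $\phi$ of time with values in a Hilbert space, put
\[
[\phi]_j=\sup_{0<r\le H}r^{j-1/2}\|\partial^j\phi\|_{L^2[r/2,r]}.
\]
Functions of $X$ are regarded as elements of $L^2(\mu_0)$. We prove by induction that
\[
[d]_j\le\ell^{C_j}\sqrt L,\qquad [\mathbf 1_{\mathcal X}e^f]_j\le\ell^{C_j}.
\]
The case $j=0$ is done. If the bounds hold below $j$, then \eqref{gram} and $HL\le1$ give $[f^{[2]}]_0+[f^{[2]}]_j\le\ell^{C}$.

Fix $r$ and $X\in\mathcal X$. After time $\upsilon(X)$, the derivatives of $e^f$ are negligible by \eqref{crude}. We may therefore assume $\upsilon(X)>r/2$ and work on $\mathcal I=[r/4,\min(r,\upsilon(X))]$, whose length is at least $r/4$. On $\mathcal I$, the explicit form of $f^{[1]}$ gives
\[
r^j|\partial^jf^{[1]}|\le C|f^{[1]}|\le C(\ell+|f^{[2]}|).
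\]
The Gagliardo--Nirenberg--Moser inequality on $[0,1]$ states that, for $j_1+\dots+j_n=j$,
\[
\Big\|\prod_i\partial^{j_i}\phi\Big\|_2\le C_j\|\phi\|_\infty^{n-1}\big(\|\phi\|_\infty+\|\partial^j\phi\|_2\big).
\]
Rescaled to $\mathcal I$ and combined with the chain rule, it yields
\[
r^{j-1/2}\|\partial^je^f\|_{L^2(\mathcal I)}\le\ell^{C}\Big(1+r^{-1/2}\|f^{[2]}\|_{L^2(\mathcal I)}+r^{j-1/2}\|\partial^jf^{[2]}\|_{L^2(\mathcal I)}\Big).
\]
Squaring and integrating over $\mu_0$ bounds $[\mathbf 1_{\mathcal X}e^f]_j$. The bound on $[d]_j$ follows from $d=\E_{\mu_0}[U_0e^f]/\mathcal Z$, from \eqref{gram}, and from $\mathcal Z\ge1$, since the Sobolev space $H^j$ of an interval is an algebra. This completes the induction. The Sobolev embedding, applied at order $j+1$, gives the pointwise bound.
\end{proof}

\subsection{A polynomial model of the drift}

Put $F=M+\theta S$ and $\eta=\sqrt{2\theta h}$. A \emph{fresh Gaussian} is a vector $G\sim\N(0,r^2I)$, independent of the path up to time $u$, with $r\ge0$ bounded by an arbitrary constant.

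\begin{lemma}\label{l:model}
For every $p$ there is $k$ with the following property. There are a polynomial curve $y(s)$ and a polynomial field $\Phi(s,w)$, of degrees at most $k$ and determined by the path up to time $u$, such that $y(0)=Z_u$, $\Phi(s,0)=0$, and $\Phi(s,\cdot)$ is a gradient. Put
\[
b(s,w)=\eta^{-1}\big\{hF(u+hs,y(s)+\eta w)-y'(s)\big\}.
\]
For each $s\in[0,1]$ and each fresh Gaussian $G$, w.h.p.\ for all $w$ with $\|w-G\|\le1$,
\begin{equation}\label{model}
\|b(s,w)-\Phi(s,w)\|\le CD^{-p},\qquad \|\Phi(s,w)\|+\|\nabla\Phi(s,w)\|\le C\varrho .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta_0=\sqrt{2\theta H}$. Our parameters satisfy
\[
\eta_0\ell\sqrt D\le2\varrho^{3/2},\qquad h/\eta\le\varrho^{3/2},\qquad hL\eta_0/\eta=L\sqrt{hH}\le2\varrho^{3/2}.
\]

\emph{Step 1: small shifts.} Let $\mathcal W$ be the convex set of $x\in\R^D$ such that
\[
\E_{\bar\mu_{u'}}\exp\big(\ell|\ip{\xi_0}x|/\varrho\big)\le e^{\ell/2}\quad\text{for all }u'\in[0,H].
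\]
The posterior at $(u',\bar z_{u'}+x)$ is proportional to $\exp(-e^{u'}\ip{\xi_0}x)\,\bar\mu_{u'}$. For $x\in\mathcal W$, the set $\{|\ip{\xi_0}x|>\varrho\}$ has negligible mass both before and after this tilt. Hence $M(u',\cdot)$ is $CL$-Lipschitz on $\bar z_{u'}+\mathcal W$.

Let $G'\sim\N(0,r^2I)$ with $r\le C\eta_0$. By typicality and \eqref{short}, $\E_{\bar\mu_{u'}}e^{\|\xi_0\|^2/D}\le C$. Markov's inequality then shows that w.h.p.\ $G'+v\in\mathcal W$ for all $\|v\|\le C\eta_0$. We claim that w.h.p., for all such $v$,
\begin{equation}\label{tube}
\|M(u',\bar z_{u'}+G'+v)-\bar M_{u'}\|\le C\sqrt\ell\,L\eta_0 .
\end{equation}
Work under $\bar\mu_{u'}$. Put $\omega=e^{r^2\|U\|^2/2}$ and let $(U',\omega')$ be an independent copy of $(U,\omega)$. For $v=0$, the left side of \eqref{tube} is at most $\|\E_{\bar\mu}Ue^{\ip U{G'}}\|$. The second moment of this bound is
\[
\E\big[\ip U{U'}e^{r^2\ip U{U'}}\omega\omega'\big]\le\|\E U\omega\|^2+Cr^2\|\bar A\|_F^2,
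\]
up to a negligible term. To bound $\E U\omega$, note that $\|U\|^2-\tr\bar A=\|\xi\|^2-\E\|\xi\|^2-2\ip U{\bar S}$. The variable $\ip U{\bar S}$ is centered, and at most $\bar\Gamma$ outside negligible mass. Hence $\E|\|U\|^2-\tr\bar A|\le C\bar\Gamma$. Since $\E U=0$, we get $\|\E U\omega\|\le C\sqrt D\,\eta_0^2\bar\Gamma\le L\eta_0$.

The median of the left side of \eqref{tube} for $v=0$ is thus at most $CL\eta_0$. Gaussian concentration, applied to a Lipschitz extension from $\mathcal W$, proves \eqref{tube} for $v=0$. The Lipschitz bound gives the general case.

\emph{Step 2: the diffusion stays close to the flow.} The vector $v_{u'}=Z_{u'}-\bar z_{u'}-\sqrt{2\theta}(B_{u'}-B_0)$ has derivative $M_{u'}-\bar M_{u'}+\theta S_{u'}$. By \eqref{tube}, this has norm at most $C\sqrt\ell L\eta_0+C$ as long as $\|v_{u'}\|\le\eta_0$. Since $H(\sqrt\ell L\eta_0+1)=o(\eta_0)$, w.h.p.\ $\|v_{u'}\|\le\eta_0$ on the whole block.

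Put $x_0=Z_u-\bar z_u$. Step 1 now applies to $x_0$, and to $x_0+\eta w$ for all $\|w-G\|\le3$. For these $w$, the field
\[
b_0(s,w)=(h/\eta)\big\{F(u+hs,\bar z_{u+hs}+x_0+\eta w)-\bar M_{u+hs}\big\}
\]
has norm at most $\varrho$, by \eqref{tube}.

\emph{Step 3: Taylor expansion.} Differentiate $r\mapsto M(u+hrs,\bar z_{u+hrs}+x_0+r\eta w)$ on $[0,1]$, writing $M$ as a ratio of tilted integrals against $\bar\mu$. By Lemma~\ref{l:smooth} and the bound on $h$, the $j$th derivative of the measure has total variation at most $\varrho^j$. The $j$th derivative of the tilt is at most $C_j\varrho^j$, outside a set whose contribution is negligible by Step 1 and \eqref{crude}. The denominator is at least $1/2$. So the $j$th derivative of the ratio is at most $C_jD^{C_0}\varrho^j$. The same holds for $\bar M$.

Choose $k_0$ with $D^{C_0}\varrho^{k_0}\le D^{-p}$. The Taylor polynomial $\Phi_0$ of $b_0$ at $(0,0)$, of degree $k_0$, is a gradient in $w$ and is within $CD^{-p}$ of $b_0$ for these $w$. It is thus bounded by $C\varrho$ for $\|w-G\|\le3$. As a polynomial of bounded degree, it has $\|\nabla\Phi_0\|\le C\varrho$ for $\|w-G\|\le2$. Likewise, $s\mapsto\bar z_{u+hs}$ is within $ChD^{-p}$ of its Taylor polynomial $\bar y$ of degree $k_0$, in the $C^1$ norm.

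\emph{Step 4: recentering.} Let $w_*$ be the $k_0$th Picard iterate for $w'=\Phi_0(s,w)$, $w(0)=0$, started from zero. By the case $G=0$ above, it is a polynomial of bounded degree, has norm at most $C\varrho$, and solves the equation up to $C\varrho^{k_0}$. Take
\[
y=\bar y+x_0+\eta w_*,\qquad \Phi(s,w)=\Phi_0(s,w_*(s)+w)-\Phi_0(s,w_*(s)).\qedhere
\]
\end{proof}

\subsection{Definition of the kernel}

The algorithm knows neither $y$ nor $\Phi$, but only the degree $k$. Choose $m$ with $\varrho^m\le D^{-p}$ and put $s_i=i/k$ for $0\le i\le k$. A call gives $hF/\eta$ plus Gaussian noise of standard deviation $(1+\theta)h/\eta=o(1)$. We add independent noise to raise this to a constant $\nu>0$, chosen below, and call the result a \emph{reply}. At time $u+hs$ and position $y(s)+\eta w$, the reply is
\begin{equation}\label{reply}
\eta^{-1}y'(s)+b(s,w)+\nu\zeta,\qquad\zeta\sim\N(0,I).
\end{equation}

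\paragraph{Pilot.} A round with window $r$ queries the current curve $z(\cdot)$ at the times $rs_i$. It interpolates the replies by a polynomial $\pi$ of degree $k$, and replaces the curve by $Z_u+\eta\int_0^s\pi$. Start from the constant curve $Z_u$. Make rounds with windows $2^{-J},2^{-J+1},\dots,1$, where $J=\lceil(C_0+1)\log_2D\rceil$. Then make $m$ more rounds with window one.

\paragraph{Probes.} The probe $\mathsf D_i(v)$ is the difference between two new replies at time $u+hs_i$, taken at $z(s_i)+\eta v$ and at $z(s_i)$. We make a fixed number of probes. Each argument $v$ is a fixed linear combination of earlier probes and auxiliary standard Gaussian vectors. The output is $z(1)+\eta V$, where $V$ is one more such combination.

\medskip
In the coordinate $w=(z-y(s))/\eta$, the term $\eta^{-1}y'$ in \eqref{reply} disappears: it is interpolated exactly in the pilot, and it cancels in the probes.

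The \emph{model program} is the same computation in this coordinate, with $b$ replaced by $\kappa\Phi$ for a real parameter $\kappa$, and with the last $m$ pilot rounds started from $w=0$. Let $W_\kappa$ be its output. Let $W^*_\kappa=w^{[m]}(1)$, where
\begin{equation}\label{picard}
w^{[0]}=B,\qquad w^{[n+1]}(s)=B_s+\kappa\int_0^s\Phi(r,w^{[n]}(r))\,dr,
\end{equation}
and $B$ is now a standard Brownian motion on $[0,1]$.

\subsection{Solving the order conditions}

\begin{lemma}\label{l:order}
There is a choice of $\nu>0$, of the probes and of $V$, depending only on $(k,m)$, with the following properties. The combination $V$ contains an auxiliary Gaussian of variance at least $1/2$ that is used nowhere else. For every $D$ and every polynomial gradient field $\Phi$ of degree at most $k$ with $\Phi(s,0)=0$, the characteristic functions of $W_\kappa$ and $W^*_\kappa$ have the same derivatives of orders $0,\dots,m$ at $\kappa=0$.
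\end{lemma}

\begin{proof}
Write $\Phi(s_i,w)=\sum_{j=1}^kT_{ij}[w,\dots,w]$. Since $\Phi$ is a gradient, the tensor $T_{ij}$ is symmetric in all its $j+1$ indices. The values of $\Phi$ at other times are fixed linear combinations of these.

A \emph{diagram} is a connected multigraph, with loops allowed, whose vertices carry labels $(i,j)$. A vertex labelled $(i,j)$ has $j+1$ half-edges. Some half-edges, at least one in total, are unpaired and are called \emph{legs}. The value $\mathsf g(\lambda)$ of a diagram is obtained by placing $T_{ij}$ at the vertices, contracting along the edges, and contracting each leg with $\lambda\in\R^D$. Let $|\mathsf g|$ be the number of vertices, and let $\mathcal G$ be the finite set of diagrams with $1\le|\mathsf g|\le m$.

\emph{Expansion.} The vector $W_0$ is $\N(0,v_0I)$ for some $v_0$. For $n\ge1$, the coefficient of $\kappa^n$ in $W_\kappa$ is a linear combination of rooted trees of $n$ tensors, with Gaussian vectors at the leaves. Multiplying the Gaussian measure by $e^{\ip\lambda{W_0}}$ shifts each leaf by a scalar multiple of $\lambda$. Wick's formula expresses the moments of the shifted trees as sums over pairings of leaves, and their joint cumulants as sums over the connected pairings. As formal power series in $\kappa$, therefore,
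\[
\log\E e^{\ip\lambda{W_\kappa}}=\frac{v_0}2\|\lambda\|^2+\sum_{\mathsf g\in\mathcal G}\kappa^{|\mathsf g|}c_{\mathsf g}\,\mathsf g(\lambda)+O(\kappa^{m+1}).
\]
The numbers $v_0$ and $c_{\mathsf g}$ produced by this expansion are polynomials in $\nu$ and in the coefficients of the program. They do not depend on $D$ or $\Phi$. The same argument, with integrals over time, applies to $W^*_\kappa$. It gives variance one and some coefficients $c^*_{\mathsf g}$. We must solve $c=c^*$.

\emph{The case $\nu=0$.} The pilot then stays at $w=0$, and $\mathsf D_i(v)=\kappa\Phi(s_i,v)$. By interpolation and polarization, $\kappa T_{ij}[v_1,\dots,v_j]$ is a fixed linear combination of probes at integer combinations of $v_1,\dots,v_j$. Any rooted tree can thus be evaluated by nested probes.

Given $\mathsf g\in\mathcal G$, choose a spanning tree and take one leg as the root. For each remaining edge, draw a standard Gaussian vector and feed it to both half-edges. Feed further independent standard Gaussians $G_1,\dots,G_n$ to the other $n=n(\mathsf g)$ legs. The symmetry of the tensors allows any half-edge of a vertex to serve as its output, so this defines a rooted tree. Let $\kappa^{|\mathsf g|}R_{\mathsf g}$ be its value, and put
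\[
V_{\mathsf g}=c_0(G_1+\dots+G_n)+x_{\mathsf g}\,\kappa^{|\mathsf g|}R_{\mathsf g}.
\]
Here $x_{\mathsf g}$ is a free real parameter, and $c_0>0$ is fixed so that $c_0^2\sum_{\mathsf g}n(\mathsf g)\le1/4$. After each $G_i$ is shifted by $c_0\lambda$, the mean of $\ip\lambda{R_{\mathsf g}}$ is $c_0^n\mathsf g(\lambda)$. Hence
\[
\log\E e^{\ip\lambda{V_{\mathsf g}}}=\tfrac12nc_0^2\|\lambda\|^2+\kappa^{|\mathsf g|}c_0^nx_{\mathsf g}\,\mathsf g(\lambda)+O(\kappa^{2|\mathsf g|}).
\]
Take $V=\sum_{\mathsf g}V_{\mathsf g}$, with independent terms. Then $c_{\mathsf g}$ equals $c_0^{n(\mathsf g)}x_{\mathsf g}$ plus a polynomial in the $x_{\mathsf g'}$ with $|\mathsf g'|<|\mathsf g|$. The system $c(x,0)=c^*$ is triangular. It has a solution, at which its Jacobian in $x$ is invertible, and $v_0\le1/4$.

\emph{The case $\nu>0$.} Run the same program with noisy replies. The map $(x,\nu)\mapsto c(x,\nu)$ is polynomial. By the implicit function theorem, $c(x,\nu)=c^*$ has a solution with $v_0\le1/2$ for some $\nu>0$. Add an independent $\N(0,(1-v_0)I)$ to $V$.
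\end{proof}

\subsection{From order conditions to total variation}

\begin{lemma}\label{l:tv}
Let $W_\kappa=G+\sum_{n=1}^{n_0}\kappa^nR_n$, where $G\sim\N(0,I)$. Assume that each $R_n$ is a polynomial of degree at most $n_0$ in $G$ and an independent Gaussian family, with $\E\|R_n\|^2\le1$. Let $W_\kappa^*$ be of the same form. If their characteristic functions have the same derivatives of orders $0,\dots,m$ at $\kappa=0$, then $\TV(W_\kappa,W^*_\kappa)\le C(n_0,m)\kappa^{m+1}$ for all $\kappa>0$.
\end{lemma}

\begin{proof}
Derivatives are taken in $G$, and Gaussian Sobolev norms use the Hilbert--Schmidt norm. We use two dimension-free facts \cite[Sections 1.4 and 1.5]{Nua06}. First, all Sobolev norms of a polynomial of bounded degree are bounded by a constant times its $L^2$ norm. Second, $\nabla^*v=\ip Gv-\operatorname{div}v$ is bounded from $\mathbb D^{j+1,r}$ to $\mathbb D^{j,r}$ for $1<r<\infty$.

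It suffices to treat a small value $\kappa=\kappa_0$. Let $\chi=\chi_0(\kappa_0\sum_n\|\nabla R_n\|_F^2)$, where $\chi_0$ is smooth, equals one on $[0,1]$ and vanishes beyond $2$. Every Sobolev norm of $1-\chi$ is $O(\kappa_0^{m+1})$. On the support of $\chi$, we have $\|\nabla W_\kappa-I\|_F\le1/2$ for $\kappa\le\kappa_0$. For smooth compactly supported $f$, integration by parts gives
\[
\partial_\kappa^j\E[f(W_\kappa)\chi]=\E[f(W_\kappa)\Xi_j],\qquad \Xi_0=\chi,\quad \Xi_{j+1}=\partial_\kappa\Xi_j+\nabla^*\big(\Xi_j(\nabla W_\kappa)^{-1}\partial_\kappa W_\kappa\big).
\]
The two facts and H\"older's inequality give $\E|\Xi_{m+1}|\le C$, uniformly in $\kappa\le\kappa_0$. At $\kappa=0$, replacing $\chi$ by one changes each $\Xi_j$ by $O(\kappa_0^{m+1})$ in $L^1$.

By Taylor's formula, the law of $W_{\kappa_0}$ is within $C\kappa_0^{m+1}$ in total variation of $\sum_{j\le m}\kappa_0^j\mathfrak m_j/j!$. Here $\mathfrak m_j$ is the finite signed measure whose Fourier transform is the $j$th derivative of the characteristic function at $\kappa=0$. These measures are the same for $W$ and $W^*$.
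\end{proof}

\subsection{End of the proof of Lemma~\ref{l:step}}

Condition on the path up to time $u$. Outside a negligible set of paths, \eqref{model} holds with high conditional probability at all the fresh Gaussians used below, and at $G=B_s$ for all $s$. We make three comparisons.

\paragraph{The kernel and the model program.} The first pilot queries have $\|w\|\le1$, because $\|y'\|\le ChD^{C_0}+C\eta$. Suppose the queries of a round are within distance one of fresh Gaussians. Extrapolating from $[0,r]$ to $[0,2r]$ amplifies errors by a constant depending only on $k$. By \eqref{model} and \eqref{reply}, the next queries are within $C\varrho$ of fresh Gaussians. The same induction covers the probes. In particular, the last claim of Lemma~\ref{l:step} follows from \eqref{short}.

Run the model program with $\kappa=1$ on the same noises. After the first of the last $m$ rounds, the two pilots differ by at most $C\varrho$. Each further round multiplies the difference by $C\varrho$ and adds $CD^{-p}$. So w.h.p.\ the outputs differ by at most $CD^{-p}$. The final independent Gaussian in $V$ turns this into a total variation bound $CD^{-p}$.

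\paragraph{The diffusion and its Picard iterate.} In the coordinate $w$, equation \eqref{sde} reads $dw=b(s,w)\,ds+dB$ with $w(0)=0$. By \eqref{model}, the iterate $w^{[m]}$ in \eqref{picard} with $\kappa=1$ solves this equation with an additional adapted drift, whose norm is w.h.p.\ at most $CD^{-p}$. Switch that drift off when it exceeds this bound. Girsanov's theorem and Pinsker's inequality give $\TV(w(1),W_1^*)\le CD^{-p}$.

\paragraph{The model program and the Picard iterate.} The induction above remains valid for $0\le\kappa\le c/\varrho$, with $c$ small. It shows that w.h.p.\ $\|W_\kappa-W_0\|\le1$ and $\|W^*_\kappa-W^*_0\|\le1$ for all these $\kappa$. Both are polynomials of bounded degree in $\kappa$, so their coefficients of order $n\ge1$ are w.h.p.\ at most $C\varrho^n$. These coefficients are Gaussian polynomials of bounded degree. By hypercontractivity and the Paley--Zygmund inequality, the same bound holds in $L^2$. Rescale $\kappa$ by $C\varrho$. Lemmas~\ref{l:order} and~\ref{l:tv} then give $\TV(W_1,W_1^*)\le C\varrho^{m+1}\le CD^{-p}$.

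\medskip
The three bounds together prove the estimate. The pilot makes $O(\log D)$ calls and the probes make $O(1)$. \qed

\end{document}
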